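\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\gap}{\mathrm{gap}}

\title{Multipliers Before Rewards:\\ Two Rounds Are Optimal for Constrained RLHF with Many Preference Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many preference labels are needed to optimize a KL-regularized policy while guaranteeing a minimum welfare to each of $m$ groups. The usual approach fits a $d$-dimensional reward model to every group and then solves the dual problem. We show that this order can be reversed. If the groups label the same comparisons, the Lagrange multipliers can be learned from one batch of $\tO(m/\epsilon^2)$ labels, without any reward model. A second batch then trains a single pooled model. The resulting policy is exactly feasible and $\epsilon$-optimal, at a total cost of $\tO(d/\epsilon+m/\epsilon^2)$ labels. No number of rounds improves this rate, one round requires $\Omega(md/\epsilon)$ labels, and two rounds cannot achieve the rate if the groups first see independent prompts. We extend the analysis to arbitrary finite reward classes and to max--min welfare.
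\end{abstract}

\section{Introduction}
\begin{table}[t]
\centering\small
\caption{Total number of labels, for fixed reward range, regularization, Slater margin and coverage. Here $s\le2/d$ is the least eigenvalue of the comparison covariance, and $D$ is the log-size of the reward class. The first row follows from the certificates of that paper.}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Result}&\textbf{Setting}&\textbf{Rounds}&\textbf{Labels}\\
\midrule
\citet{lm}&Linear&1&$\tO(md/(s\epsilon^2))$\\
\midrule
Theorems~\ref{thm:main}, \ref{thm:lower}&Linear&1&$\widetilde\Theta(md/\epsilon+m/\epsilon^2)$\\
Theorems~\ref{thm:main}, \ref{thm:lower}&Linear&2 or more&$\widetilde\Theta(d/\epsilon+m/\epsilon^2)$\\
Theorem~\ref{thm:lower}&Linear, unshared prompts, $m\ge\sqrt d$&2&$\Omega((md)^{2/3})$\\
Theorem~\ref{thm:finite}&Finite class, $m\ge\epsilon^{-2}$&2&$\widetilde\Theta((D+m)/\epsilon^2)$\\
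\bottomrule
\end{tabular}
\end{table}

\emph{Reinforcement Learning from Human Feedback} (RLHF) often has to serve several populations or criteria at once. A common formulation optimizes one reward and places floors under the others \citep{dai,wachi}:
\begin{equation}\label{eq:primal}
\max_\pi\ J(\pi):=\E_\pi r_0-\eta\,\E_xD_{\rm KL}(\pi(\cdot|x)\|\pi_0(\cdot|x))
\quad\text{s.t.}\quad \E_\pi r_k\ge b_k,\quad k=1,\dots,m.
\end{equation}
Each reward is seen only through the pairwise preferences of its own oracle. \citet{lm} give a finite-sample analysis of the offline problem. They estimate every reward, substitute the estimates into the dual, and return a Gibbs policy. Each additional group therefore costs one more reward model.

Yet the optimal policy depends on just one function, $r_0+\sum_k\lambda_k^*r_k$. The obstacle to learning only this function is that $\lambda^*$ depends on all the rewards. One could alternate between training and relabeling, as in multi-distribution learning. There, however, no constant number of rounds makes the cost additive in $d$ and $m$ \citep{hmq}.

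We remove the obstacle using a feature of the dataset of Latham and Moharrami that their analysis does not exploit: \emph{all oracles label the same comparisons}. The dual function is an average, over prompts, of a function of the reward values at that prompt. It can therefore be measured directly on a sample of prompts whose size does not depend on $d$. A reward model is needed only to generalize to new prompts, and once the multipliers are known one model is enough.

Our contributions are as follows. First, we compute the multipliers from $\tO(m/\epsilon^2)$ non-adaptive labels, with no structural assumption on the rewards (Theorem~\ref{thm:dual}). Second, we turn them into an exactly feasible policy with $\tO(d/\epsilon+1/\epsilon^2)$ further labels (Theorem~\ref{thm:main}). Third, we prove matching lower bounds, which determine the label complexity in $m$, $d$ and $\epsilon$, up to logarithms, for every number of rounds (Theorem~\ref{thm:lower}). Our dependence on the remaining parameters is explicit, but we do not show that it is optimal.

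\section{Related Work}
We discuss constrained alignment, adaptive data collection, and the estimation tools that we borrow.

\textbf{Constrained alignment:} The closest work is \citet{lm}, whose problem and dual reduction we adopt. \citet{huang} solve the dual once, from reward and cost models trained beforehand. \citet{wei} and \citet{li} analyze primal--dual training, \citet{maxmin} study max--min welfare, and \citet{ding} allocate labels among people to improve the quality of supervision. The $1/\epsilon$ rate for unconstrained KL-regularized RLHF is due to \citet{zhao}. We know of no earlier label bound for \eqref{eq:primal} that is additive in $d$ and $m$.

\textbf{Adaptive data collection:} Multi-distribution learning admits additive sample bounds \citep{hjz,zhang,peng}. \citet{hmq} show that $r$ rounds cost about $d\,m^{\Theta(1/r)}/\epsilon$ samples in the realizable case, and give an $\tO(\sqrt m)$-round agnostic algorithm. Our Theorem~\ref{thm:lower}(c) borrows their idea of hiding one source inside a hidden subset. \citet{hsj} obtain a rate of the form $d/\epsilon+m/\epsilon^2$, in logarithmically many rounds, for noisy classification with a common Bayes classifier. In those models the sources generate their own inputs. Our oracles have unrelated rewards but can be shown the same input.

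\textbf{Estimation without a model:} \citet{kong} estimate the optimal value of a linear contextual bandit from too few samples to learn a policy. \citet{dughmi} learn the prices of an entropy-regularized matching from samples. Lemma~\ref{lem:score} is a truncated form of inverse binomial sampling \citep{ibs}, and the same statistic appears in \citet{aiyer}. Lemma~\ref{lem:mlmc} is randomized multilevel Monte Carlo \citep{rhee,blanchet} in the form of \citet{asi}; see \citet{syed} for nested uses. We also use stochastic mirror descent \citep{njls}, leverage sampling \citep{cohen}, a self-concordance argument in the style of \citet{bach}, and a modified KL link, as \citet{chipo} do, to obtain single-policy coverage.

\section{Formulation}
The prompt set $\mathcal X$ and response set $\mathcal A$ are finite. The prompt distribution $d_0$ and reference policy $\pi_0$ are known and have full support. Let $\nu(x,a)=d_0(x)\pi_0(a|x)$, and let $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L_2(\nu)$. We write $\E_a$ for an average over $a\sim\pi_0(\cdot|x)$. A policy is identified with its density $w=\pi/\pi_0$, so that $\E_\pi r=\ip wr$.

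There are $m+1\ge2$ oracles, indexed by $0,\dots,m$. A \emph{query} sends a comparison $(x,a,a')$ to a set of oracles. Each oracle $k$ in the set returns a Bradley--Terry label
\[
y\sim\operatorname{Ber}\big(\sigma(r_k(x,a)-r_k(x,a'))\big),\qquad \sigma(z)=(1+e^{-z})^{-1}.
\]
Different queries are answered independently, even when a comparison is repeated. Labels within one query may be arbitrarily dependent. A \emph{round} is a batch of queries chosen before any of its labels is seen. The \emph{cost} of a learner is its expected number of labels.

Preferences do not reveal prompt-dependent offsets, so we normalize $\E_ar_k(x,a)=0$. Thus $b_k$ is the required gain of group $k$ over $\pi_0$. Fix $\eta\in(0,1]$ and $\epsilon,\delta\in(0,1)$, and let $\pi^*$ solve \eqref{eq:primal}. An \emph{$\epsilon$-solution} is a policy that satisfies every constraint exactly and has $J(\pi)\ge J(\pi^*)-\epsilon$.

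\begin{assumption}[Bounded gaps]\label{a:b}
For a known $B\ge1$, we have $|r_k(x,a)-r_k(x,a')|\le B$ and $|b_k|\le B$ for all indices.
\end{assumption}
\begin{assumption}[Slater's condition and coverage]\label{a:s}
For known $\rho>0$ and $C\ge1$, some policy $\tilde\pi$ satisfies $\E_{\tilde\pi}r_k\ge b_k+\rho$ for all $k\ge1$, and $\pi^*,\tilde\pi\le C\pi_0$.
\end{assumption}
\begin{assumption}[Linear reward]\label{a:l}
All $r_k$ lie in a known $d$-dimensional subspace $\mathcal S\subseteq L_2(\nu)$.
\end{assumption}

\paragraph{Scope of assumptions.}
The learner chooses its comparisons and may repeat them, for instance by asking several members of a group. This is more than \citet{lm} assume, but our one-round lower bound allows it too. We need no eigenvalue condition and no bound on a parameter norm. Our lower bounds use this freedom: their rewards are bounded, while their parameter norms grow with $d$. The notation $\tO$ hides polynomials in $B$ and in the logarithms of $m$, $C$, $1/\rho$, $1/\eta$, $1/\epsilon$ and $1/\delta$.

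\section{Analysis}
We first build estimators that use no reward model, and then apply them to the dual. All proofs are in Appendix~\ref{app}. Set
\begin{gather*}
R=\frac{4(3B+\eta\log C)}\rho,\qquad \gamma=\frac\epsilon{2R},\qquad \alpha=\frac{\eta\epsilon}{280BR^2},\\
K=\lceil(1+e^B)(B+L)\rceil,\qquad H=1+\log K,\qquad V=\Big(\frac{210\,CRH^2L}\eta\Big)^2,
\end{gather*}
where $L$ is the least positive integer with $V2^{-L}\le\alpha^2$. Then $L=O(\log(BCR/(\eta\epsilon)))$, $R\ge1$ and $H\ge B$.

\subsection{Reward Estimation}
To \emph{score} $(x,a)$, draw $a'\sim\pi_0(\cdot|x)$ and query $(x,a,a')$ a total of $K$ times. From an oracle's labels $y_1,\dots,y_K$, form
\[
Z=\sum_{j=1}^K\frac1j\Big(\prod_{i\le j}y_i-\prod_{i\le j}(1-y_i)\Big).
\]
\begin{lemma}\label{lem:score}
A score from oracle $k$ satisfies $|Z|\le H$ and $|\E Z-r_k(x,a)|\le2^{-L}$.
\end{lemma}

The dual gradient involves three nested averages: over labels, responses and prompts. Estimating each to accuracy $\epsilon$ would multiply their costs. The next lemma charges only logarithmic factors per layer.

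\begin{definition}
An element $X$ of a Hilbert space is \emph{$(v,c)$-estimable} if $\|X\|^2\le v$ and, for each $j\in\{0,\dots,L\}$, there is a one-round estimator $X_j$ of cost at most $c2^j$ with $\E\|X_j-X\|^2\le v2^{-j}$.
\end{definition}
\begin{lemma}\label{lem:mlmc}
(a) If $X$ is $(v,c)$-estimable, there is a one-round estimator $\tilde X$ of cost at most $3cL$ with $\|\E\tilde X-X\|^2\le v2^{-L}$ and $\E\|\tilde X\|^2\le20vL$.

(b) If $X(\xi)$ is $(v,c)$-estimable for every value of a random variable $\xi$ that the learner can sample, then $\E_\xi X(\xi)$ is $(21vL,3cL)$-estimable.
\end{lemma}

\subsection{Dual Problem Analysis}
We modify the Gibbs policy where its density exceeds $C$. Define
\[
\psi(s)=Ce^s\quad(s\le0),\qquad \psi(s)=C(2-e^{-s})\quad(s\ge0).
\]
Let $f$ be continuous on $[0,2C]$, with $f(0)=0$ and $f'=1+\log C+\psi^{-1}$. Then $f(t)=t\log t$ for $t\le C$. Also $f(t)\ge t\log t$ for $t>C$, because $-\log(2-y)\ge\log y$. For a policy $w\le2C$, put $\Omega(w)=\E_\nu f(w)\ge0$ and $J_f(w)=\ip w{r_0}-\eta\Omega(w)$. Thus $J_f\le J$, with equality at $\pi^*$ and $\tilde\pi$.

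For $u\in L_2(\nu)$, let $F(u)$ be the maximum of $\ip wu-\eta\Omega(w)$ over these policies. By the KKT conditions, the unique maximizer is
\[
w_u(x,a)=\psi\big(u(x,a)/\eta-\tau_u(x)\big),
\]
where $\tau_u(x)$ is determined by $\E_aw_u=1$. The function $F$ is convex and $\nabla F(u)=w_u$.

\begin{lemma}\label{lem:smooth}
Let $u,e,h\in L_2(\nu)$ with $\|h\|_\infty\le B$.

(a) $F(u+e)\le F(u)+\ip{w_u}e+C\|e\|^2/(2\eta)$.

(b) Both functions $u\mapsto(2B/\eta)F(u)\pm\ip{w_u}h$ are convex.

(c) There is $v$, depending only on $u$ and $h$, with $\|v\|\le BC/\eta$ and
\[
|\ip{w_{u+e}-w_u}h-\ip ve|\le BC\|e\|^2/\eta^2.
\]
\end{lemma}

Let $\Lambda=\{\lambda\in\mathbb R_+^m:\|\lambda\|_1\le R\}$. Write $r_\lambda=r_0+\sum_k\lambda_kr_k$ and $w_\lambda=w_{r_\lambda}$. With thresholds tightened by $\gamma$, the dual function and its gradient are
\[
g(\lambda)=F(r_\lambda)-\sum_k\lambda_k(b_k+\gamma),\qquad \partial_kg(\lambda)=\ip{w_\lambda}{r_k}-b_k-\gamma.
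\]
A near-minimal value of $g$ controls constraint violation only through a square root. We therefore use the stronger measure
\[
\gap(\lambda)=\max_{\lambda'\in\Lambda}\nabla g(\lambda)\cdot(\lambda-\lambda').
\]

\begin{lemma}[Policy certificate]\label{lem:cert}
Under Assumptions~\ref{a:b} and \ref{a:s}, suppose that $\lambda\in\Lambda$ has $\gap(\lambda)\le\epsilon/8$ and that
\begin{equation}\label{eq:cert}
\max_{k\ge1}|\ip{w_u-w_\lambda}{r_k}|\le\gamma/2,\qquad C\|u-r_\lambda\|^2\le\eta\epsilon/2.
\end{equation}
Then $w_u$ is an $\epsilon$-solution.
\end{lemma}

The following proposition is the main step. A single query design estimates the dual gradient at every multiplier.

\begin{proposition}\label{prop:grad}
Under Assumption~\ref{a:b}, there is a random \emph{block} of queries, sent to all oracles, whose law depends on neither $\lambda$ nor the rewards and whose cost is at most $9(m+1)KL^2$. For each $\lambda\in\Lambda$, its labels give a vector $Y(\lambda)\in\mathbb R^m$ with
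\[
|\E Y_k(\lambda)-\partial_kg(\lambda)|\le\alpha,\qquad \E Y_k(\lambda)^2\le V\qquad(1\le k\le m).
\]
\end{proposition}

\section{Algorithm}
The first round collects independent blocks and runs mirror descent on them offline. Coordinate $0$ of $p_t$ holds the unused multiplier mass.

\begin{algorithm}[h]
\caption{First round: multipliers}\label{alg:1}
\begin{algorithmic}[1]
\STATE $T\gets\lceil2V\alpha^{-2}\log(2(m+1)^2/\delta)\rceil$; $\beta\gets\alpha/(2V)$; $p_1\gets$ uniform on $\{0,\dots,m\}$
\STATE Submit $T$ independent blocks in one batch
\FOR{$t=1$ to $T$}
\STATE $\lambda_t\gets R\,(p_{t,1},\dots,p_{t,m})$
\STATE Compute $Y(\lambda_t)$ from block $t$; clip its entries to $[-V/\alpha,V/\alpha]$ to get $\hat G_t$; set $\hat G_{t,0}=0$
\STATE $p_{t+1,k}\propto p_{t,k}\exp(-\beta\hat G_{t,k})$
\ENDFOR
\STATE \textbf{Return} $\bar\lambda=T^{-1}\sum_t\lambda_t$
\end{algorithmic}
\end{algorithm}

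\begin{theorem}\label{thm:dual}
Under Assumption~\ref{a:b} alone, Algorithm~\ref{alg:1} returns $\bar\lambda$ with $\gap(\bar\lambda)\le\epsilon/8$ with probability at least $1-\delta/2$. Its cost is $\tO\big(e^BC^2R^6m/(\eta^4\epsilon^2)\big)$.
\end{theorem}

The second round estimates the single function $r_{\bar\lambda}$. We pool scores because a mixture of Bradley--Terry labels does not follow the Bradley--Terry model of the mixed reward. Let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of $\mathcal S$, and let $\ell=\frac12(1+\frac1d\sum_j\varphi_j^2)$. Then $\ell\nu$ is a probability distribution. For a sufficiently large absolute constant $c_0$, set
\[
n=\Big\lceil c_0R^2H^2\Big(\frac{BCd}{\eta^2\gamma}+\frac{B^2C^2}{\eta^2\gamma^2}\Big)\log\frac{8m}\delta\Big\rceil.
\]

\begin{algorithm}[h]
\caption{Second round: one pooled reward model}\label{alg:2}
\begin{algorithmic}[1]
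\STATE $\bar\lambda_0\gets1$; $A\gets\sum_{k=0}^m\bar\lambda_k$
\STATE For $i\le n$, independently draw $(x_i,a_i)\sim\ell\nu$ and an oracle $k_i$ with $\mathbb P(k_i=k)=\bar\lambda_k/A$
\STATE In one batch, obtain a score $Z_i$ of each $(x_i,a_i)$ from oracle $k_i$
\STATE $U_i\gets AZ_i\,\ell(x_i,a_i)^{-1}\sum_j\varphi_j(x_i,a_i)\varphi_j$; $\hat u\gets n^{-1}\sum_iU_i$
\STATE \textbf{Return} the policy $w_{\hat u}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:b}--\ref{a:l}, Algorithms~\ref{alg:1} and \ref{alg:2} return an $\epsilon$-solution with probability at least $1-\delta$. They use two rounds, at a total cost of
\[
\tO\Big(e^B\Big[\frac{CR^3}{\eta^2}\cdot\frac d\epsilon+\frac{C^2R^6}{\eta^4}\cdot\frac m{\epsilon^2}\Big]\Big).
\]
The same guarantee is achieved in one round if the first term is multiplied by $m$.
\end{theorem}

The first round does not depend on $d$, and the size of the second depends on $m$ only through a logarithm. The comparisons of both rounds can be fixed in advance. The only adaptive decision is who labels the second batch.

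\section{Lower Bounds}
Call a learner \emph{valid} for given parameters if it returns an $\epsilon$-solution with probability at least $0.9$ on every instance satisfying the assumptions. Let $N$ be its worst-case cost.

We say that a first round is \emph{unshared} if it has the following form, as in multi-distribution learning. The learner chooses how many prompts each oracle receives. All these prompts are drawn independently from $d_0$. Each oracle then answers any nonempty list of comparisons, with repetitions allowed, at each of its own prompts.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds. Let $B=C=2$, $\rho=1/8$ and $\epsilon\le\eta/64$, and let $d$ be even and larger than an absolute constant.

(a) Every valid learner, with any number of rounds, has $N\ge c\,\big(d/(\eta\epsilon)+m/\epsilon^2\big)$.

(b) Every valid one-round learner has $N\ge c\,\big(md/(\eta\epsilon)+m/\epsilon^2\big)$.

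(c) If $m\ge\sqrt d$, every valid two-round learner with an unshared first round has $N\ge c\,(md)^{2/3}$.
\end{theorem}

For example, fix $\epsilon$ and $\eta$, and let $m=d$. One round costs $\widetilde\Theta(d^2)$ labels. Two rounds cost $\Omega(d^{4/3})$ with unshared prompts and $\widetilde\Theta(d)$ with shared ones. Further rounds save at most logarithmic factors.

\section{Extensions}
\subsection{General Reward Classes}
The first round never uses linearity, so the additive bound holds more generally. The fast rate in the model complexity can then fail.

\begin{theorem}\label{thm:finite}
Replace Assumption~\ref{a:l} by $r_k\in\mathcal R$, where $\mathcal R$ is a known finite class of normalized rewards with gaps at most $B$. Let $D=\log|\mathcal R|>0$.

(a) Two rounds give an $\epsilon$-solution with probability at least $1-\delta$, at cost
\[
\tO\Big(\frac{e^{2B}C^2R^4}{\eta^2}\cdot\frac D{\epsilon^2}+\frac{e^BC^2R^6}{\eta^4}\cdot\frac m{\epsilon^2}\Big).
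\]

(b) Let $B=C=2$, $\rho=1/100$, $\eta=1$ and $m\ge2$. For all sufficiently small $\epsilon$ and sufficiently large even $h$, there is a class with $D=O(h\log(mh/\epsilon))$ on which every valid two-round learner has $N=\Omega(h\min\{m,\epsilon^{-2}\})$.
\end{theorem}

The $m/\epsilon^2$ bound of Theorem~\ref{thm:lower} uses only three reward functions. Hence (a) is optimal for two rounds when $m\ge\epsilon^{-2}$, up to logarithms and for fixed $B,C,\rho,\eta$.

\subsection{Max--Min Welfare}
\begin{corollary}\label{cor:mm}
Consider maximizing $\min_{k\ge1}(\E_\pi r_k-b_k)-\eta\,\E_xD_{\rm KL}(\pi\|\pi_0)$. Suppose Assumptions~\ref{a:b} and \ref{a:l} hold and the maximizer is at most $C\pi_0$. Then two rounds give an $\epsilon$-optimal policy with probability at least $1-\delta$, at the cost in Theorem~\ref{thm:main} with $R=1$.
\end{corollary}

\section{Conclusion and Future Work}
Protecting $m$ groups does not require $m$ reward models. Each group needs to supply a number of labels independent of the model dimension, after which one pooled model suffices. Three questions remain open here: the optimal dependence on $\eta$, $\rho$ and $C$; whether a few more rounds give the rate $D/\epsilon$ for general classes; and what is achievable when comparisons cannot be repeated.

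\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:score}}
\begin{proof}
We have $|Z|\le\sum_{j\le K}1/j\le H$. Given $a'$, let $p$ be the label mean. Then $\E[Z|a']$ is the sum of the first $K$ terms of
\[
\sum_{j\ge1}\frac{p^j-(1-p)^j}j=\log\frac p{1-p}=r_k(x,a)-r_k(x,a').
\]
Both $p$ and $1-p$ are at most $\sigma(B)$, so the remainder is at most $e^B\sigma(B)^K\le e^{B-K/(1+e^B)}\le2^{-L}$ in absolute value. Average over $a'$ and use $\E_ar_k=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mlmc}}
\begin{proof}
For $j=1,\dots,L$, with probability $2^{-j}$ return $\tilde X=X_0+2^j(X_j-X_{j-1})$. With the remaining probability return $X_0$. The level is drawn before any query is made. Telescoping gives $\E\tilde X=\E X_L$, which proves the bias bound. Since $\E\|X_0\|^2\le4v$ and $\E\|X_j-X_{j-1}\|^2\le6v2^{-j}$, Minkowski's inequality gives
\[
\E\|\tilde X\|^2\le(2+\sqrt{6L})^2v\le20vL.
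\]
The cost is at most $c(1+3L/2)\le3cL$.

For (b), average $2^j$ independent copies of $\tilde X(\xi)$, each with a fresh $\xi$. The mean squared error is at most $20vL2^{-j}+v2^{-L}\le21vL2^{-j}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}
\begin{proof}
Work along the line $u+te$, with dots denoting derivatives in $t$. Put $s=(u+te)/\eta-\tau$, $w=\psi(s)$ and $\omega=\psi'(s)=Ce^{-|s|}$. The normalizer $\tau$ is $C^1$ by the implicit function theorem, and
\[
\dot w=\omega\dot s,\qquad \dot s=e/\eta-\dot\tau,\qquad \E_a[\omega\dot s]=0.
\]
So at each prompt, $\dot s$ is $e/\eta$ minus its $\omega$-weighted mean. It follows that
\[
Q:=\E_\nu[\omega\dot s^2]\le C\|e\|^2/\eta^2,\qquad \ddot F=\ip{\dot w}e=\eta Q.
\]
This proves (a).

The functions $\omega$, $\dot\tau$ and $\dot w$ are locally Lipschitz in $t$. For almost every $t$, we have $|\dot\omega|\le\omega|\dot s|$ and $\ddot w=\dot\omega\dot s-\omega\ddot\tau$. Since $\E_a\ddot w=0$, we get $|\ddot\tau|\,\E_a\omega\le\E_a[\omega\dot s^2]$. Hence
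\[
|\ip{\ddot w}h|\le2BQ=(2B/\eta)\ddot F.
\]
This proves (b) and, by Taylor's formula, the remainder bound in (c). Finally, at $t=0$ the map $e\mapsto\ip{\dot w}h$ is linear. Its norm is at most $BC/\eta$ because $\|\dot w\|^2\le CQ$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
Let $G=\nabla g(\lambda)$ and $\zeta=\max_k[-G_k]_+$, so that $\gap(\lambda)=G\cdot\lambda+R\zeta$. Convexity gives $g(\lambda)\le g(0)+G\cdot\lambda\le B+1$. Evaluating the Lagrangian at $\tilde\pi$ and using $\gamma\le\rho/2$ gives
\[
g(\lambda)\ge-B-\eta\log C+\|\lambda\|_1\rho/2.
\]
Thus $\|\lambda\|_1\le R/2$. Therefore $\epsilon/8\ge R\zeta/2$, that is, $\zeta\le\gamma/2$. By \eqref{eq:cert}, $\ip{w_u}{r_k}\ge b_k+\gamma-\zeta-\gamma/2\ge b_k$ for every $k\ge1$.

Evaluating the Lagrangian at $\pi^*$ gives $g(\lambda)\ge J(\pi^*)-\gamma R/2$. Hence
\[
J_f(w_\lambda)=g(\lambda)-G\cdot\lambda\ge J(\pi^*)-3\epsilon/8.
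\]
Lemma~\ref{lem:smooth}(a), applied at $u$ with $e=r_\lambda-u$, gives
\begin{equation}\label{eq:lag}
\ip{w_u}{r_\lambda}-\eta\Omega(w_u)\ge F(r_\lambda)-\epsilon/4.
\end{equation}
So $J(w_u)\ge J_f(w_u)\ge J_f(w_\lambda)-\|\lambda\|_1\gamma/2-\epsilon/4\ge J(\pi^*)-\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grad}}
\begin{proof}
The policy at a prompt involves the unknown normalizer $\tau$. We handle it by estimating whole functions of $\tau$. Let $\mathcal H$ be the Sobolev space on $\mathbb R$ with $\|\phi\|_{\mathcal H}^2=\frac12\int(\phi^2+\phi'^2)$, and recall that $\|\phi\|_\infty\le\|\phi\|_{\mathcal H}$. Put $\Psi_s(\tau)=\psi(s-\tau)-\psi(-\tau)$. Since $\|\psi'\|_{\mathcal H}=C$,
\[
\|\Psi_s-\Psi_{s'}\|_{\mathcal H}\le C|s-s'|,\qquad\Psi_0=0.
\]
Fix $\lambda$, $k$ and $x$, and let $s(a)=r_\lambda(x,a)/\eta$. Then $|s(a)|\le2RH/\eta$.

\emph{Labels.} Define $X(a)=(H\Psi_{s(a)},\,r_k(x,a)\Psi_{s(a)})\in\mathcal H^2$. Have all oracles score $(x,a)$ a total of $2^j$ times, and substitute their mean scores for the rewards. Each mean is bounded by $H$ and, by Lemma~\ref{lem:score}, has root mean squared error at most $\sqrt2H2^{-j/2}$. By Minkowski's inequality, the error of $\hat s$ is at most $2R/\eta$ times this bound, whatever the dependence between oracles. Moreover,
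\[
\|\hat X-X(a)\|\le\sqrt2HC|\hat s-s(a)|+C|s(a)|\,|\hat r_k-r_k(x,a)|.
\]
Hence $X(a)$ is $(v_0,c_1)$-estimable, with $v_0=(7CRH^2/\eta)^2$ and $c_1=(m+1)K$.

\emph{Responses.} By Lemma~\ref{lem:mlmc}(b), the pair $(HS,S_k):=\E_aX(a)$ is $(21v_0L,3c_1L)$-estimable. Since $\E_ar_k=0$,
\[
S(\tau)+\psi(-\tau)=\E_a\psi(s(a)-\tau),\qquad S_k(\tau)=\E_a[r_k(x,a)\psi(s(a)-\tau)].
\]
We want $S_k(\tau^*)=\E_a[w_\lambda r_k]$, where $\tau^*=\tau_{r_\lambda}(x)$. Given estimates $(H\hat S,\hat S_k)$, let $\hat\tau$ be the least root of $\hat S(\tau)+\psi(-\tau)=1$. It exists because the left side is continuous, with limits $2C$ and $0$. As $\psi$ is monotone, the differences $\psi(s(a)-\hat\tau)-\psi(s(a)-\tau^*)$ all have the same sign. Therefore
\[
|S_k(\hat\tau)-S_k(\tau^*)|\le B\,|\E_a\psi(s(a)-\hat\tau)-1|=B\,|S(\hat\tau)-\hat S(\hat\tau)|.
\]
This gives
\[
|\hat S_k(\hat\tau)-S_k(\tau^*)|\le\|\hat S_k-S_k\|_{\mathcal H}+H\|\hat S-S\|_{\mathcal H},
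\]
so $\E_a[w_\lambda r_k]$ is $(42v_0L,3c_1L)$-estimable.

\emph{Prompts.} Draw $x\sim d_0$, apply Lemma~\ref{lem:mlmc}(a), and subtract $b_k+\gamma$ to obtain $Y_k(\lambda)$. Its squared bias is at most $42v_0L2^{-L}\le V2^{-L}\le\alpha^2$. Its second moment is at most $(L\sqrt{840v_0}+2B)^2\le V$. The cost is at most $9c_1L^2$. No query in this construction depends on $\lambda$ or $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}
\begin{proof}
Let $G_t=\nabla g(\lambda_t)$, extended by $G_{t,0}=0$. Block $t$ is independent of $\lambda_t$. Clipping changes a mean by at most $V/(V/\alpha)=\alpha$. So, conditionally on earlier blocks, each $\hat G_{t,k}$ has bias at most $2\alpha$ and second moment at most $V$. Now
\[
\frac{p_{t,k}}{p_{t+1,k}}=\sum_jp_{t,j}\exp\big(\beta(\hat G_{t,k}-\hat G_{t,j})\big),
\]
and every exponent is at most $1$. Using $e^z\le1+z+z^2$ for $z\le1$, the conditional mean of this ratio is at most $\exp(\beta(G_{t,k}-p_t\cdot G_t+6\alpha))$. Thus
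\[
p_{t+1,k}^{-1}\exp\Big(\beta\sum_{i\le t}(p_i\cdot G_i-G_{i,k}-6\alpha)\Big)
\]
is a nonnegative supermartingale starting at $m+1$. Apply Markov's inequality, $p_{T+1,k}\le1$ and a union bound over $k$. With probability at least $1-\delta/2$, we get $\sum_t(p_t\cdot G_t-G_{t,k})\le7\alpha T$ for all $k$. Consequently,
\begin{equation}\label{eq:reg}
\frac1T\sum_t\nabla g(\lambda_t)\cdot(\lambda_t-\lambda)\le\xi:=7R\alpha\qquad\text{for all }\lambda\in\Lambda.
\end{equation}

It remains to pass from the iterates to their average. Convexity and \eqref{eq:reg} give
\[
0\le\Gamma:=\frac1T\sum_tg(\lambda_t)-g(\bar\lambda)\le\frac1T\sum_t\nabla g(\lambda_t)\cdot(\lambda_t-\bar\lambda)\le\xi.
\]
Let $\bar G=T^{-1}\sum_t\nabla g(\lambda_t)$. Subtracting the nonnegative sum in this display from \eqref{eq:reg} shows that $\bar G\cdot(\bar\lambda-\lambda)\le\xi$ on $\Lambda$.

Since $\lambda\mapsto r_\lambda$ is affine, $\Gamma$ is also the Jensen gap of $F$ at the points $r_{\lambda_t}$. Jensen's inequality for the two functions of Lemma~\ref{lem:smooth}(b), with $h=r_k$, gives $\|\bar G-\nabla g(\bar\lambda)\|_\infty\le2B\xi/\eta$. Hence
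\[
\gap(\bar\lambda)\le\xi+4BR\xi/\eta\le35BR^2\alpha/\eta=\epsilon/8.
\]
The cost is at most $9(m+1)KL^2T$, which has the stated order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Condition on the first round, and let $\mu=r_{\bar\lambda}\in\mathcal S$. Let $P$ be the orthogonal projection onto $\mathcal S$, and note that $A\le2R$. By Lemma~\ref{lem:score}, $\E U_i$ is the projection of a function within $2R2^{-L}$ of $\mu$ at every point. So
\[
\|\E U_i-\mu\|\le2R2^{-L}\le\eta\gamma/(16BC).
\]
The inequalities $\ell\ge(\frac1d\sum_j\varphi_j^2)^{1/2}$ and $\ell\ge1/2$ give, for every $v$,
\[
\|U_i\|\le2RH\sqrt d,\qquad \E\ip{U_i}v^2\le4R^2H^2\,\E_\nu[(Pv)^2/\ell]\le8R^2H^2\|v\|^2.
\]

Let $v_k$ be the vector of Lemma~\ref{lem:smooth}(c) for $u=\mu$ and $h=r_k$. It is unknown to the learner, but does not depend on the second round. Put $e'=\hat u-\E U_1$ and $\iota=\log(8m/\delta)$. Apply McDiarmid's inequality to $\|e'\|$ and Bernstein's inequality to each $\ip{v_k}{e'}$. With probability at least $1-(2m+1)e^{-\iota}\ge1-\delta/2$,
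\[
\|e'\|=O\Big(RH\sqrt{\frac{d\iota}n}\Big),\qquad
\max_k|\ip{v_k}{e'}|=O\Big(\frac{RHBC}\eta\Big(\sqrt{\frac\iota n}+\frac{\sqrt d\,\iota}n\Big)\Big).
\]
The choice of $n$ makes $\|e'\|^2\le\eta^2\gamma/(16BC)$ and $|\ip{v_k}{e'}|\le\gamma/8$. Adding the bias, $e=\hat u-\mu$ satisfies
\[
\|e\|^2\le\eta^2\gamma/(4BC),\qquad|\ip{v_k}e|\le\gamma/4.
\]
Lemma~\ref{lem:smooth}(c) now gives \eqref{eq:cert}. Theorem~\ref{thm:dual} and Lemma~\ref{lem:cert} prove correctness.

The second round costs $nK=\tO\big(e^B[CR^3d/(\eta^2\epsilon)+C^2R^4/(\eta^2\epsilon^2)]\big)$. Its comparisons do not depend on $\bar\lambda$. Having every oracle label them in the first round proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
All lower bounds use uniform prompts, responses $\{-1,1\}$, uniform $\pi_0$, and rewards $r_k(x,a)=a\theta_k(x)$ with $|\theta_k|\le1$. Thus $B=C=2$ is admissible. Labels are independent across oracles. Describe a policy by its mean response $z(x)\in[-1,1]$, and let a bar denote an average over prompts. Then
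\[
\E_\pi r_k=\overline{z\theta_k},\qquad J(z)=\overline{z\theta_0}-\eta\,\overline{\kl(z)},\qquad
\kl(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z),
\]
and $\kl''(z)=1/(1-z^2)$. Let $N_k$ count the labels of oracle $k$.

Changing $\theta_k(x)$ by $t$ changes the law of a label by at most $t^2/2$ in KL divergence. These divergences add over adaptive queries by the chain rule. We also use the following consequence of data processing, valid for any event $E$:
\begin{equation}\label{eq:fano}
P(E)\log(1/Q(E))\le D_{\rm KL}(P\|Q)+\log2.
\end{equation}

\begin{proof}[Proof of (a) and (b)]
Take $d$ prompts, $\theta_0\equiv-1$ and all $b_k=1/4$. Put $J_0=-\frac12-\eta\,\kl(\frac12)$. In each instance below, $z\equiv1$ has slack at least $1/8$.

\emph{The term $m/\epsilon^2$.} Let $\theta_k\equiv1/2$ for all $k\ge1$, so that the optimum is $J_0$. Since $J(z)\le-\bar z-\eta\,\kl(\bar z)$, an $\epsilon$-solution has $\bar z\le1/2+\epsilon$. If one $\theta_k$ is lowered to $1/2-2\epsilon$, feasibility forces $\bar z\ge1/2+2\epsilon$. A valid learner distinguishes these two instances with error at most $0.1$. Hence $2\epsilon^2\E N_k\ge0.8\log9$ on the first instance. Sum over $k$.

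\emph{The term in $d$.} Let $\varsigma=2\sqrt{\epsilon/\eta}\le1/4$ and $t=\eta\varsigma$. Pair up the prompts, and let $s\in\{\pm1\}^d$ be uniform subject to having opposite signs on each pair. Fix $k\ge1$, set $\theta_k=1/2+ts$, and set $\theta_j\equiv1$ for the other constraints.

The policy $z^\circ=1/2-2t\varsigma+\varsigma s$ is feasible and takes values in $[1/8,3/4]$, where $\kl''\le3$. So
\[
J(\pi^*)\ge J_0+2t\varsigma-\tfrac32\eta\varsigma^2=J_0+2\epsilon.
\]
For any feasible $z$, let $y$ be its standard deviation over prompts and $\varrho$ its correlation with $s$ (zero if $y=0$). Constraint $k$ gives $1/2-\bar z\le2t\varrho y$. Using $\kl''\ge1$ and $1+\eta\,\kl'(1/2)\le2$,
\[
J(z)\le J_0+2[\tfrac12-\bar z]_+-\tfrac\eta2y^2\le J_0+\frac{8t^2}\eta[\varrho]_+^2=J_0+32\epsilon[\varrho]_+^2.
\]
An $\epsilon$-solution therefore has $\varrho\ge1/\sqrt{32}$.

If the labels are instead generated with $t=0$, the output is independent of $s$. By Hoeffding's inequality, this event then has probability at most $e^{-d/128}$. Applying \eqref{eq:fano} to the joint laws of $s$ and the transcript gives
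\[
0.9\,d/128-\log2\le\E N_k\cdot t^2/2=2\eta\epsilon\,\E N_k.
\]
This proves (a). For a one-round learner, $\E N_k$ does not depend on the rewards, so we may sum over $k$ to obtain (b).
\end{proof}

\begin{proof}[Proof of (c)]
Take $d$ prompts and $\theta_0\equiv0$. Let $M=\lceil m^{2/3}d^{-1/3}\rceil$. Choose a uniform $M$-subset $\mathcal M\subseteq\{1,\dots,m\}$, a uniform $k^*\in\mathcal M$, and independent uniform $s,s'\in\{\pm1\}^d$. Set $\theta_{k^*}=s'$, set $\theta_k=s$ on the rest of $\mathcal M$, and set $\theta_k\equiv1$ for the other constraints. All thresholds are $1/6$. Call the resulting law $P$.

Except with probability $6e^{-d/512}$, the averages of $s$, $s'$ and $ss'$ lie in $[-1/16,1/16]$. The policy $(1+s+s')/3$ then has slack at least $1/8$. Stop the learner before it exceeds $N'=100N$ labels. By Markov's inequality, it still succeeds with probability at least $0.85$ under $P$.

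Fix the learner's random seed, and let $n_k$ be the number of first-round prompts of oracle $k$. We may assume $\sum_kn_k\le N'$. The probability that $k^*$ shares a first-round prompt with another member of $\mathcal M$ is at most
\[
\frac{M-1}d\cdot\frac{N'^2}{m(m-1)}\le\frac{MN'^2}{m^2d}.
\]
Let $Q$ be the law in which $\theta_{k^*}=s$ as well. Given $\mathcal M$, $k^*$ and prompts with no such collision, the first-round labels have the same law under $P$ and $Q$.

The counts $N_k$ for both rounds are determined by the first-round transcript. Under $Q$, given that transcript and $\mathcal M$, the index $k^*$ is uniform on $\mathcal M$. Therefore
\[
P(N_{k^*}>d/12)\le\frac{MN'^2}{m^2d}+\frac{12N'}{Md}.
\]
Given the full transcript, the coordinates of $s'$ at which $k^*$ was never queried are independent uniform signs. So if $N_{k^*}\le d/12$, the constraint $\overline{zs'}\ge1/6$ holds with conditional probability at most $e^{-d/288}$. For $N'\le c'(md)^{2/3}$, the success probability is thus at most $2c'^2+12c'+e^{-d/288}$. This is a contradiction for small $c'$.
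\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}[Proof of (a)]
Have oracle $k$ label $n'$ independent comparisons from $d_0\times\pi_0\times\pi_0$. Choose $\hat r\in\mathcal R$ by least squares on the labels. Let $p_r$ be the label mean under $r$. The excess loss $W_r=(p_r-y)^2-(p_{r_k}-y)^2$ satisfies
\[
|W_r|\le1,\qquad\E W_r^2\le4\E W_r,\qquad \E W_r=\E(p_r-p_{r_k})^2\ge\tfrac18e^{-2B}\|r-r_k\|^2.
\]
The last step uses $\sigma'\ge e^{-B}/4$ on $[-B,B]$ and the normalization of rewards. By Bernstein's inequality, the empirical mean of $W_r$ is nonpositive with probability at most $\exp(-\Omega(n'\E W_r))$. A union bound and integration give $\E\|\hat r-r_k\|^2=O(e^{2B}D/n')$. So $r_k$ is $(B^2,O(e^{2B}D))$-estimable in $L_2(\nu)$.

Run Algorithm~\ref{alg:1}, and apply Lemma~\ref{lem:mlmc}(b) with $k$ drawn as in Algorithm~\ref{alg:2}. It shows that $r_{\bar\lambda}$ is $(84R^2B^2L,O(e^{2B}DL))$-estimable. Let $\chi=\eta\gamma/(4BC)$. Take the least $j$ with $84R^2B^2L2^{-j}\le\chi^2/36$; the choice of $L$ ensures $j\le L$. The estimator at level $j$ is within $\chi/3$ of $r_{\bar\lambda}$ with probability at least $3/4$.

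Draw $O(\log(2/\delta))$ independent copies in one round. Select a copy $u$ that is within $2\chi/3$ of more than half of them. With probability at least $1-\delta/2$, such a copy exists and $\|u-r_{\bar\lambda}\|\le\chi$. Lemma~\ref{lem:smooth}(c) gives \eqref{eq:cert}, and Lemma~\ref{lem:cert} applies. This round costs $\tO(e^{2B}D2^j)$, as claimed.
\end{proof}

\begin{proof}[Proof of (b)]
We use the two-response setting above. The idea is to hide a small perturbation of one reward, such that ignoring it violates a second constraint that the first round cannot identify.

\emph{Construction.} Let $c_2=\log\cosh1+\log\cosh2-2\log\cosh\frac32>0$. Let $q$ be the largest power of two at most $c_2/(16\epsilon)$. Put $\Delta=1/(q-1)=O(\epsilon)$ and $\mathcal G=\{0,\Delta,\dots,1\}$. The number of prompts $n_0$ is the least power of two above $10^4mh/\epsilon^2$.

A uniform polynomial of degree less than $h$ over the field with $n_0$ elements gives an $h$-wise independent uniform sequence indexed by prompts, with at most $n_0^h$ outcomes. Using independent polynomials, draw such sequences $(U^0,Y^0)$ with values in $\mathcal G\times\{\pm1\}$, and $s,Y_1,\dots,Y_m$ with values in $\{\pm1\}$. At each prompt, define
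\[
W=U^0-\tfrac\Delta2Y^0,\qquad I=\mathbf 1\{0<W<1\},\qquad Y=Is+(1-I)Y^0,\qquad U=W+\tfrac\Delta2Y.
\]
This resamples $(U^0,Y^0)$ given $W$. Hence $(U,Y)$ is again $h$-wise independent and uniform on $\mathcal G\times\{\pm1\}$. We have $I=0$ exactly when $(U,Y)$ is $(0,1)$ or $(1,-1)$.

Let $z^\circ=\tanh(1+U)$, $b=\E[Uz^\circ]$ and $\kappa=b/\E z^\circ$, where expectations are over the construction at one prompt. Since $\E U=1/2$ and $\tanh1\le z^\circ\le\tanh2$, we have $\kappa\in[1/3,2/3]$. Choose distinct $k_1,k_2\in\{1,\dots,m\}$ uniformly, and set
\[
\theta_0\equiv0,\qquad\theta_{k_1}=U,\qquad\theta_{k_2}=\kappa(1+Y/2),\qquad\theta_k=\kappa(1+Y_k/2)\ \text{ otherwise}.
\]
All thresholds are $b-\epsilon$. Let $\mathcal R$ consist of all rewards that can arise, so that $D=O(h\log n_0)$. Call this law $P$.

\emph{A solution correlates with $s$.} Consider the functions $\theta_k$ and $z^\circ\theta_k$ for $k\ge1$, together with $\kl(z^\circ)$ and $\log\cosh(1+U+(1-I)Y/2)$. By Chebyshev's inequality, with probability at least $0.99$ all their prompt averages are within $\epsilon$ of their expectations. Work on this event.

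Since $\E[z^\circ\theta_k]=b$ for all $k\ge1$, the policy $z^\circ$ is feasible, and $z\equiv1$ has slack at least $(1-\tanh2)/3>1/100$. Recall that $\log\cosh y=\max_z\{zy-\kl(z)\}$, attained at $z=\tanh y$. With $\Phi=\E\log\cosh(1+U)-b-b/\kappa$, this gives $J(\pi^*)\ge\Phi-\epsilon$.

For feasible $z$, add to $J(z)$ the slack of constraint $k_1$ and $1/\kappa$ times the slack of constraint $k_2$. Then
\[
J(z)\le\overline{z(1+U+Y/2)}-\overline{\kl(z)}-b-b/\kappa+4\epsilon
\le\Phi-\frac{c_2}{2q}+\tfrac12\overline{zIs}+5\epsilon.
\]
The term $c_2/(2q)$ comes from the two values of $(U,Y)$ with $I=0$. As $c_2/(2q)\ge8\epsilon$, an $\epsilon$-solution has $\overline{zIs}\ge2\epsilon$.

\emph{Oracle $k_2$ is rarely queried.} Stop the learner before it exceeds $N'=100N$ labels. Its success probability remains at least $0.85$. Fix its seed. Let $Q$ be the law in which $\theta_{k_2}$ uses $Y_{k_2}$ in place of $Y$.

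Except with probability $2N'/(mh)$, oracles $k_1$ and $k_2$ together supply at most $h$ first-round labels. In that case $h$-wise independence makes the first-round transcript identically distributed under $P$ and $Q$. Under $Q$, the index $k_2$ is uniform among the other $m-1$ indices given $k_1$ and this transcript. Hence
\[
P(N_{k_2}>h)\le\frac{2N'}{mh}+\frac{N'}{(m-1)h}\le\frac{4N'}{mh}.
\]

\emph{The learner cannot correlate with $s$.} Also stop the learner before $N_{k_2}$ exceeds $h$. Let $P'$ be the law in which labels are generated with $s$ replaced by $0$ in the formulas for $Y$ and $U$. For the joint laws of the construction and the transcript, the chain rule gives $D_{\rm KL}(P\|P')\le N'\Delta^2/8+h/18$.

Under $P'$, the sequence $s$ is independent of $zI$. The $h$th moment of $\overline{zIs}$ is then the same as for fully independent signs, and so is at most $(h/n_0)^{h/2}$. Thus $P'(\overline{zIs}\ge2\epsilon)\le e^{-h}$. By \eqref{eq:fano},
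\[
0.85\le0.01+\frac{4N'}{mh}+\frac{N'\Delta^2}{8h}+\frac1{18}+\frac{\log2}h.
\]
This forces $N=\Omega(h\min\{m,\epsilon^{-2}\})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mm}}
\begin{proof}
Take $r_0=0$, $R=1$ and $\gamma=\epsilon/2$. Let $\Lambda$ be the probability simplex, and remove coordinate $0$ from Algorithm~\ref{alg:1}. The proofs of Theorems~\ref{thm:dual} and \ref{thm:main} give $\gap(\bar\lambda)\le\epsilon/8$ and \eqref{eq:cert} without change, and \eqref{eq:cert} implies \eqref{eq:lag}.

On the simplex, $\gap(\bar\lambda)$ is the $\bar\lambda$-weighted mean of the numbers $\ip{w_{\bar\lambda}}{r_k}-b_k$ minus their minimum. By \eqref{eq:cert}, the corresponding difference for $w_{\hat u}$ is at most $5\epsilon/8$. By \eqref{eq:lag}, the objective at $w_{\hat u}$ is therefore at least $F(r_{\bar\lambda})-\sum_k\bar\lambda_kb_k-7\epsilon/8$. The optimum is at most $F(r_{\bar\lambda})-\sum_k\bar\lambda_kb_k$, because its maximizer is bounded by $C\pi_0$.
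\end{proof}

\end{document}
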